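\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled]{algorithm2e}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\e{\varepsilon}
\def\vp{\varphi}
\def\KL{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A Dual Method for Entropic Transport on Acyclic Networks: Almost-Linear Time at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the entropy-linear program whose variables are the flows on all routes of a directed acyclic network with $m$ arcs, and whose constraints fix or bound the totals at the sources and sinks. It contains regularized optimal transport, partial transport and matrix scaling for a kernel given as a product of any number of sparse nonnegative matrices. For every feasible instance, a randomized dual method finds with high probability a flow within relative entropy $\e$ of the solution, and the optimal value within $\gamma\e$, where $\gamma$ is the regularization parameter. The expected number of arithmetic operations is $(m/\e^2)^{1+o(1)}$ times a polylogarithm of the ratio of the largest arc cost to $\gamma$. The bound does not depend on the depth of the network or on the size of a dual solution, which need not exist. The main tool is a sparse random graph whose distances approximate the negative logarithms of all hitting probabilities of an acyclic Markov chain.
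\end{abstract}

\section*{Introduction}
Let $G$ be a directed acyclic network with $m$ arcs, a set $I$ of sources and a set $J$ of sinks. A \emph{route} is a directed path $\rho$ from a source to a sink. Its cost $c(\rho)$ is the sum of the real costs $c_e$ of its arcs. We study the problem
\[
(P_1)\qquad \min_{x\in\Delta}\Big\{f(x)=\sum_\rho c(\rho)x_\rho+\gamma\sum_\rho x_\rho\ln x_\rho:\ r(x)\le a,\ q(x)\le b\Big\}.
\]
Here $\gamma>0$, $\Delta$ is the simplex of probability vectors indexed by routes, $r_i(x)$ is the total flow leaving the source $i$, and $q_j(x)$ is the total flow entering the sink $j$. If $a$ and $b$ both sum to one, the constraints are equalities. The number of variables can be exponential in $m$.

Problem $(P_1)$ belongs to the class considered by Chernov, Dvurechensky and Gasnikov \cite{CDG}. It includes regularized optimal transport (ROT) \cite{Cuturi} and regularized optimal partial transport (ROPT) \cite{Benamou} whenever the kernel is a product of nonnegative matrices. Such factorizations are a standard way to handle large instances \cite{Solomon,Scetbon}. It also includes Schr\"odinger bridges on networks \cite{CGPT} and the entropy model of trip distribution \cite{Wilson} with logit route choice on an acyclic network. In the last two examples the entropy is part of the model, so the minimizer itself is wanted. The two difficulties stressed in \cite{CDG} both occur: $\gamma$ can be small, and no good bound on the dual solution is available.

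There are three established approaches. The first is to run the balancing method or the fast gradient method (FGM) on the dual problem. One iteration costs $O(m)$ operations. However, the iteration bounds are polynomial in the size of the dual solution or in $1/\gamma$ \cite{CDG,DGK,Peyre}, and the same holds for balancing with low-rank kernels \cite{ABRN}. Section~\ref{S:3} shows that both methods can need $\Omega(m)$ iterations at a fixed accuracy.

The second approach forms the $|I|\times|J|$ kernel and applies a fast algorithm for explicit matrix scaling \cite{ALOW,CMTV,CKLPPS}. This gives high accuracy, but the kernel can have order $m^2$ nonzero entries.

The third approach works with arc flows. For $\gamma=0$ the problem is a minimum-cost flow problem, which is how separable costs on grids are treated in \cite{Auricchio,JP}. Almost-linear time flow algorithms also accept sums of convex functions of single arc flows \cite{CKLPPS,BCK}. But the entropy term of $(P_1)$, written in terms of arc flows $w_e$ and flows $w_v$ through inner vertices, is $\sum_e w_e\ln w_e-\sum_v w_v\ln w_v$ \cite{Akamatsu}, and its second part is concave. Dropping the entropy can change the optimal value by $\gamma$ times the logarithm of the number of routes, and can change the minimizer completely.

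Our contribution is a randomized method for feasible instances of $(P_1)$. It reaches relative entropy $\e$ from the minimizer in
\[
(m/\e^2)^{1+o(1)}\ln^{O(1)}(2W)
\]
expected arithmetic operations, where $W=1+\max_e|c_e|/\gamma$. In particular, at fixed accuracy a product of sparse nonnegative matrices can be scaled in time almost linear in the size of its factors, however many there are. To our knowledge no subquadratic bound was known in this generality. The method takes polylogarithmically many long steps in the dual space. Each step solves one linear minimum-cost flow problem built from two random objects. Random forests keep the step from increasing the weight of rare pairs too much. Random decompositions of the current flow describe its effect on all other pairs.

The dependence on $\e$ is polynomial, so for an explicit kernel the second approach remains better. The output satisfies the constraints only up to $\sqrt{2\e}$ in the $\ell_1$ norm. We estimate the optimal value through the dual function, and make no claim about the value of $f$ at the output.

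Several ingredients have precedents. The outer iteration resembles box-constrained Newton methods \cite{ALOW,CMTV} and contracting-point methods \cite{DN}. Lemma~\ref{L:box} is a version of known diameter bounds \cite{ALOW,SV}. Simulating a chain by a random map is classical \cite{PW}, and sparsifiers of directed random walks, related to Lemma~\ref{L:sample}, are constructed in \cite{APPSV}. We have not seen Lemma~\ref{L:forest} or the resulting method in the literature.

\section{Preliminaries}

\subsection{Notation}
The sets $I$ and $J$ are disjoint. No arc enters a source or leaves a sink, and $n\le 2m$ is the number of vertices. There are at most $2^m$ routes, and $|c(\rho)|/\gamma\le m(W-1)$ for each of them. A pair $(i,j)\in I\times J$ is \emph{connected} if a route joins $i$ to $j$. Sums over $i,j$ run over connected pairs. The \emph{kernel} is
\[
K_{ij}=\sum_{\rho:\,i\to j}e^{-c(\rho)/\gamma}.
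\]
We write $t_+=\max\{t,0\}$ and $\KL(x\|y)=\sum_\rho x_\rho\ln(x_\rho/y_\rho)$. The unique solution of $(P_1)$ is $x^*$, and $Opt=f(x^*)$. The accuracy is $\e\in(0,1]$.

\subsection{Dual Problem}
For $\lambda\in\R^{I\cup J}$ and a route $\rho$ from $i$ to $j$ put
\[
Z(\lambda)=\sum_{i,j}K_{ij}e^{\lambda_j-\lambda_i},\quad
x_\rho(\lambda)=\frac{e^{-c(\rho)/\gamma+\lambda_j-\lambda_i}}{Z(\lambda)},\quad
X_{ij}(\lambda)=\frac{K_{ij}e^{\lambda_j-\lambda_i}}{Z(\lambda)}.
\]
Let $\mathcal B$ be the set of pairs of probability vectors $(r,q)$ with $r\le a$, $q\le b$. By linear programming duality,
\begin{align}
\ell(\lambda)&:=\max_{(r,q)\in\mathcal B}\Big\{\sum_i r_i\lambda_i-\sum_j q_j\lambda_j\Big\}\notag\\
&=\min_{\theta,\theta'}\Big\{\theta-\theta'+\sum_i a_i(\lambda_i-\theta)_++\sum_j b_j(\theta'-\lambda_j)_+\Big\},\label{eq:ell}
\end{align}
and the minimum is attained with $\theta,\theta'$ equal to coordinates of $\lambda$. The dual problem is
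\[
(P_2)\qquad \vp^*=\inf_\lambda\big\{\vp(\lambda)=\ell(\lambda)+\ln Z(\lambda)\big\}.
\]
Indeed, $-\vp(\lambda)$ is the minimum of
\[
f(x)/\gamma+\sum_i(r_i(x)-r_i)\lambda_i-\sum_j(q_j(x)-q_j)\lambda_j
\]
over the compact convex set $\Delta\times\mathcal B$. The minimax theorem therefore gives $\vp^*=-Opt/\gamma$. The infimum need not be attained. Substituting the formula for $x(\lambda)$ gives
\begin{align}
\KL(x^*\|x(\lambda))&=\frac{Opt}{\gamma}+\sum_i r_i(x^*)\lambda_i-\sum_j q_j(x^*)\lambda_j+\ln Z(\lambda)\notag\\
&\le\vp(\lambda)-\vp^*.\label{eq:KL}
\end{align}
Adding a constant to all source coordinates, or to all sink coordinates, does not change $\vp$.

The distribution $x(\lambda)$ is the law of a Markov chain. Put $B_j=e^{\lambda_j}$ at sinks, and $B_v=\sum_{e=(v,v')}e^{-c_e/\gamma}B_{v'}$ elsewhere. The chain starts at $i$ with probability $r_i=e^{-\lambda_i}B_i/Z(\lambda)$ and leaves $v$ along $e=(v,v')$ with probability $t_e=e^{-c_e/\gamma}B_{v'}/B_v$. Two passes through $G$ compute $Z(\lambda)$, these probabilities, and the probabilities $w_e$, $w_v$ of using each arc and vertex. Let $g(u,v)$ be the probability that the chain started at $u$ visits $v$. Then
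\begin{equation}
X_{ij}(\lambda)=r_i\,g(i,j).\label{eq:Xg}
\end{equation}

\subsection{Main Assumptions}\label{S:assum}
\begin{enumerate}
\item Problem $(P_1)$ is feasible. Without loss of generality, every vertex lies on a route and all $a_i,b_j\le1$.
\item Arithmetic operations and comparisons of real numbers, $\exp$, $\ln$, and drawing a uniform random number have unit cost. Rounding has unit cost too, and is used only to produce integers with $O(\ln(2mW/\e))$ bits.
\end{enumerate}
We use three published results.
\begin{description}
\item[(F1)] \cite[Theorem 1.1]{BCK} Consider a graph with $m'$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value. An exact minimum-cost flow can be computed in time $(m')^{1+o(1)}\log U\log C$.
\item[(F2)] \cite{BNW} For integer arc lengths of absolute value at most $C$, single-source distances or a negative cycle can be found in expected time $O(m'\log^8m'\log C)$.
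\item[(F3)] \cite[Theorem 1.6]{Tropp} Let $E_1,\dots,E_T$ be independent zero-mean $d_1\times d_2$ matrices with spectral norm at most $2$, and let $0<\delta\le1$. Then $\|T^{-1}\sum_tE_t\|\le\delta$ with probability at least $1-(d_1+d_2)e^{-T\delta^2/10}$.
\end{description}

\subsection{Examples of Problem $(P_1)$}
\textbf{ROT, ROPT and matrix scaling with a product kernel.} Let $K=A_1\cdots A_D$ with nonnegative factors. Build a layered network with one arc of cost $-\gamma\ln (A_l)_{uv}$ for each nonzero entry $(A_l)_{uv}$. Minimizing $f$ over all $x$ with a given joint law $X$ of source and sink gives
\[
\sum_{i,j}C_{ij}X_{ij}+\gamma\sum_{i,j}X_{ij}\ln X_{ij},\qquad C_{ij}=-\gamma\ln K_{ij}.
\]
So $(P_1)$ is the ROT problem with cost $C$ if $a$ and $b$ sum to one. Otherwise it is the ROPT problem, with the transported mass normalized to one. The matrix $X(\lambda)$ is a diagonal scaling of $K$.

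\textbf{Schr\"odinger bridge.} Let $\gamma=1$ and let $A_1,\dots,A_D$ be the transition matrices of a Markov chain. Then $x^*$ is the law of trajectories with initial distribution $a$ and final distribution $b$ that is closest to the chain in relative entropy.

\textbf{Trip distribution with logit route choice.} Let $G$ be an acyclic road network, for example a time-expanded one, with departures $a$ and arrivals $b$. Then $(P_1)$ is the doubly constrained entropy model in which destinations and routes are chosen with the same dispersion parameter $\gamma$.

\section{Algorithm and Theoretical Analysis}
We fix the parameters
\begin{gather*}
L=\lceil100\ln(2mW/\e)\rceil,\qquad M=8L^2,\qquad \eta=\frac1{8M},\qquad N=\frac L\eta=64L^3,\\
\delta=\frac{\e}{32M},\qquad T=\lceil10L/\delta^2\rceil,\qquad R=(n+2)\lceil mW+\ln(8/\e)\rceil.
\end{gather*}
We have not tried to optimize them. Note that $L\ge69$ and $nW/\e\le e^{L/100}$.

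Let $\lambda$ be the current point and $X=X(\lambda)$. For a candidate $\zeta\in\R^{I\cup J}$ define
\[
s_{ij}(\zeta)=(\zeta_j-\zeta_i)-(\lambda_j-\lambda_i)+\ln Z(\lambda).
\]
Then
\begin{equation}
\sum_{i,j}X_{ij}e^{s_{ij}(\zeta)}=Z(\zeta).\label{eq:Zs}
\end{equation}
The subproblem solved at $\lambda$ has three components.

\paragraph{The graph $H$ and the set $Y$.} To draw a \emph{random forest}, let every vertex that is not a sink independently choose one leaving arc, with the probabilities $t_e$. Draw $4L$ independent forests. The graph $H$ consists of
\begin{itemize}
\item the network $G$, with length $\lceil\ln(1/t_e)\rceil$ on the arc $e$;
\item a separate copy of each forest, with arcs of length $0$;
\item for each vertex $v$ of $G$ and each copy $\bar v$ of it, an arc $(v,\bar v)$ of length $L$ and an arc $(\bar v,v)$ of length $0$.
\end{itemize}
It has $O(mL)$ arcs. Denote its arc lengths by $l_{uv}$ and its distances by $d_H$. Let $Y$ be the set of $\zeta$ with $\|\zeta\|_\infty\le R$ for which some function $\pi$ on the vertices of $H$ satisfies
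\begin{equation}
\begin{aligned}
\pi_v-\pi_u&\le l_{uv}&&\text{for all arcs $(u,v)$ of $H$},\\
\pi_i-\zeta_i&\le\lceil-\lambda_i-\ln r_i\rceil&&\text{for all } i\in I,\\
\zeta_j-\pi_j&\le\lceil\lambda_j-\ln Z(\lambda)\rceil&&\text{for all } j\in J.
\end{aligned}\label{eq:Y}
\end{equation}

\paragraph{The sparse plan $\hat X$.} Give each vertex $v$ the interval $[0,w_v)$. Partition it into subintervals of lengths $w_e$, once for the entering arcs and once for the leaving arcs, where such arcs exist. Draw independent uniform shifts $\omega_v\in[0,w_v)$. Start a particle at every point of every source interval. At a vertex $v\notin J$, a particle is shifted by $\omega_v$ modulo $w_v$ and takes the arc whose leaving subinterval contains it. It arrives at the same offset within the entering subinterval of that arc. Let $X^{(1)}_{ij}$ be the Lebesgue measure of the particles that travel from $i$ to $j$. The matrix $\hat X$ is the average of $T$ independent copies of $X^{(1)}$.

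\paragraph{The model of the exponential.} Put
\[
h(s)=\max_{\tau\in\mathcal T}\{(1+\tau)s-\tau^2\},\qquad \mathcal T=\{0\}\cup\{\pm2^{-k}:k=0,\dots,L\}.
\]
The objective of the subproblem is
\begin{equation}
\psi(\zeta)=\ell(\zeta)+\sum_{i,j}\hat X_{ij}\,h(s_{ij}(\zeta)).\label{eq:psi}
\end{equation}

\begin{algorithm}[h]
\KwIn{The network $G$ with its costs, the vectors $a,b$, the numbers $\gamma,\e$.}
\KwOut{The point $\lambda^N$, which represents $x(\lambda^N)$.}
Set $\lambda^0=0$.

\For{$k=0,\dots,N-1$}{
Compute the Markov chain of $x(\lambda^k)$ and draw new $H$ and $\hat X$.

Find $\zeta^k\in Y$ with $\psi(\zeta^k)\le\min_Y\psi+\e/8$. If $Y$ is empty, set $\zeta^k=\lambda^k$.

Set $\lambda^{k+1}=(1-\eta)\lambda^k+\eta\zeta^k$.
}
\caption{Dual Method with Random Forests}\label{alg}
\end{algorithm}

\begin{theorem}\label{Th}
Let the assumptions of Subsection~\ref{S:assum} hold. Algorithm~\ref{alg} makes $O(\ln^3(2mW/\e))$ iterations and uses
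\[
(m/\e^2)^{1+o(1)}\ln^{O(1)}(2W)
\]
operations in expectation. With probability at least $1-(2m)^{-10}$ it returns a point with $\vp(\lambda^N)-\vp^*\le\e$. In that case $\hat x=x(\lambda^N)$ satisfies
\begin{gather*}
\KL(x^*\|\hat x)\le\e,\qquad \|\hat x-x^*\|_1\le\sqrt{2\e},\qquad 0\le Opt+\gamma\vp(\lambda^N)\le\gamma\e,\\
\|(r(\hat x)-a)_+\|_1\le\sqrt{2\e},\qquad \|(q(\hat x)-b)_+\|_1\le\sqrt{2\e}.
\end{gather*}
\end{theorem}

Passing from routes to their endpoints does not increase relative entropy. Hence, for a product kernel, the scaling $X(\lambda^N)$ is within relative entropy $\e$ of the optimal ROT or ROPT plan, and $m$ is the total number of nonzero entries of the factors.

We prove five lemmas and then the theorem. The first lemma provides a comparison point.

\begin{lemma}\label{L:box}
There is $\lambda^\circ$ with $\|\lambda^\circ\|_\infty\le R$, $Z(\lambda^\circ)=1$ and $\vp(\lambda^\circ)\le\vp^*+\e/4$.
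\end{lemma}
\begin{proof}
Take $\lambda$ with $\vp(\lambda)\le\vp^*+\e/8$, and shift its sink coordinates so that $Z(\lambda)=1$. Take $\theta,\theta'$ that attain the minimum in \eqref{eq:ell}. Mark $\theta$, $\theta'$ and the coordinates of $\lambda$ on the real line. Call a gap between consecutive marks \emph{long} if it exceeds $B=R/(n+2)$. No route has its source below a long gap and its sink above it, since its term in $Z(\lambda)$ would exceed one.

Shrink the long gaps to length $B$ one at a time, by lowering all marks above the gap by the same amount $t$. The two sums in \eqref{eq:ell} do not increase. The term $\theta-\theta'$ increases only if $\theta'$ is above the gap and $\theta$ is below it, and then it increases by $t$. In this case the sums decrease by $t\sigma$, where $\sigma$ is the total of $a_i$ over sources above the gap plus the total of $b_j$ over sinks below it. Every route starts above the gap or ends below it, so feasibility gives $\sigma\ge1$. Thus $\ell$ does not increase.

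The only terms of $Z$ that change belong to routes that cross a long gap downwards. Each of them increases, and ends at no more than $e^{m(W-1)-B}\le e^{-m}\e/8$. So the new value of $Z$ lies in $[1,1+\e/8]$, and $\vp$ increases by at most $\e/8$. Translate all marks into $[0,(n+1)B]$, and subtract $\ln Z\in[0,1]$ from the sink coordinates. \qed
\end{proof}

The next lemma is the reason why the depth of $G$ plays no role.

\begin{lemma}\label{L:forest}
With probability at least $1-(4L+1)n^2e^{-L}$, all vertices $u,v$ of $G$ with $g(u,v)>0$ satisfy
\begin{equation}
\ln\frac1{g(u,v)}\le d_H(u,v)\le L+4L\ln\frac1{g(u,v)}.\label{eq:forest}
\end{equation}
\end{lemma}
\begin{proof}
Since $G$ is acyclic, the path that starts at $u$ in a random forest has the law of the chain started at $u$.

\emph{Lower bound.} The probability that some forest contains a path from some $u$ to some $v$ with $g(u,v)<e^{-L}$ is at most $4Ln^2e^{-L}$. Suppose this does not happen. A path in $H$ between vertices of $G$ splits into arcs of $G$ and excursions into forests. Each such piece, say from $u'$ to $v'$, has length at least $\ln(1/g(u',v'))$. It remains to use $g(u,v)\ge g(u,z)g(z,v)$, which holds for every vertex $z$.

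\emph{Upper bound.} Fix $u,v$ with $g(u,v)>0$, and write $g(z)=g(z,v)$. If $g(u)>1/2$, call a forest \emph{successful} for $(u,v)$ if its path from $u$ visits $v$. This has probability above $1/2$.

Now let $g(u)\le1/2$. Call an arc $e=(z,z')$ \emph{rising} if $g(z')\ge2g(u)$. Call it \emph{useful} if it is rising and
\[
t_e\,g(z')\ge\frac{g(u)}{2m}.
\]
In this case a forest is successful if its path from $u$ visits the tail of a useful arc. Let $\beta$ be the probability of this event. We claim that $\beta\ge1/4$.

Every arc entering $v$ is rising, so a trajectory from $u$ that visits $v$ uses a rising arc. There are two cases.
\begin{enumerate}
\item The trajectory reaches the tail of a useful arc before it has used any rising arc. At the first such vertex $g<2g(u)$. By the Markov property, the probability that this happens and $v$ is visited afterwards is at most $2\beta g(u)$.
\item Otherwise, the first rising arc $e=(z,z')$ of the trajectory is not useful. The probability of using this arc and then visiting $v$ is at most $t_eg(z')<g(u)/(2m)$. The sum over all such arcs is at most $g(u)/2$.
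\end{enumerate}
Hence $g(u)\le2\beta g(u)+g(u)/2$, which proves the claim.

So, except with probability $n^2(3/4)^{4L}\le n^2e^{-L}$, every pair has a successful forest. Suppose this is so. From a vertex $u$ with $0<g(u)\le1/2$, enter a successful forest, follow it to the tail of a useful arc $(z,z')$, return to $G$ and take that arc. We have $g(z')\ge2g(u)$, and the length of this move is at most
\[
L+1+\ln(2m)+\ln\frac{g(z')}{g(u)}\le2L+\ln\frac{g(z')}{g(u)}\le4L\ln\frac{g(z')}{g(u)}.
\]
Repeat from $z'$ until $g>1/2$, and then reach $v$ by one excursion of length $L$. The logarithms telescope, which gives \eqref{eq:forest}. \qed
\end{proof}

The point $\zeta^k$ depends on $\hat X$, so we need an estimate that holds for all candidates at once.

\begin{lemma}\label{L:sample}
The matrix $\hat X$ has $O(mT)$ nonzero entries and can be computed in $O(mT\log(2m))$ operations. Its entries sum to one, and $\E\hat X=X$. With probability at least $1-ne^{-L}$,
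\begin{equation}
\Big|\sum_{i,j}(\hat X_{ij}-X_{ij})\,(\beta-|y_i+y_j|)_+\Big|\le\beta\delta\quad\text{for all } y\in\R^{I\cup J},\ \beta>0.\label{eq:sample}
\end{equation}
\end{lemma}
\begin{proof}
Process the vertices in topological order. Store the particles on an arc as a sequence of intervals labeled by their sources, in a balanced search tree with subtree lengths. At a vertex, join the trees of the entering arcs, perform the shift by one split and one join, and split the result among the leaving arcs. There are $O(m)$ tree operations, and each split creates at most one new interval. This gives the bounds on time and sparsity.

All moves preserve Lebesgue measure. By induction, the particles that arrive at $v$ fill $[0,w_v)$ exactly once. So $X^{(1)}$ always has the same row sums $r$ and column sums $q$ as $X$. For a fixed particle, the event that it arrives at $v$ and its position there depend only on the shifts at earlier vertices. Given these shifts, it leaves along $e$ with probability $w_e/w_v=t_e$. Hence it follows the chain, and $\E X^{(1)}=X$.

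If $A$ is nonnegative with row sums $r$ and column sums $q$, then the Cauchy--Schwarz inequality shows that $\mathrm{diag}(r)^{-1/2}A\,\mathrm{diag}(q)^{-1/2}$ has spectral norm at most one. By (F3), with probability at least $1-ne^{-L}$,
\[
\|\mathrm{diag}(r)^{-1/2}(\hat X-X)\,\mathrm{diag}(q)^{-1/2}\|\le\delta.
\]
Apply this to the complex unit vectors $(\sqrt{r_i}\,e^{\mathrm i\xi y_i})_i$ and $(\sqrt{q_j}\,e^{\mathrm i\xi y_j})_j$. We obtain
\[
\Big|\sum_{i,j}(\hat X_{ij}-X_{ij})e^{\mathrm i\xi(y_i+y_j)}\Big|\le\delta\qquad\text{for all $y$ and all }\xi\in\R.
\]
Finally, $(\beta-|s|)_+=\int_\R e^{\mathrm i\xi s}\,\frac{1-\cos\beta\xi}{\pi\xi^2}\,d\xi$. The density here is nonnegative and has integral $\beta$, so \eqref{eq:sample} follows. \qed
\end{proof}

\begin{lemma}\label{L:h}
We have $h(s)\le e^s-1$ for all $s$, and $e^{\eta s}-1\le\eta\,(h(s)+4^{-L})$ for all $s\le M$. Moreover, there is a function $\chi\ge-1$ with
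\begin{equation}
\chi(s)\le h(s)\le\chi(s)+4(s-M)_+\qquad\text{for all } s,\label{eq:chi}
\end{equation}
such that \eqref{eq:sample} implies
\begin{equation}
\Big|\sum_{i,j}(\hat X_{ij}-X_{ij})\,\chi(s_{ij}(\zeta))\Big|\le\frac\e8\qquad\text{for all }\zeta.\label{eq:unif}
\end{equation}
\end{lemma}
\begin{proof}
For $\kappa=1+\tau\ge0$, Fenchel's inequality gives
\[
\kappa s\le e^s+\kappa\ln\kappa-\kappa\le e^s-1+\tau^2.
\]
This proves the first claim.

If $s<-2$, then $e^{\eta s}-1\le-2\eta+4\eta^2\le-\eta\le\eta h(s)$. If $-2\le s\le M$, then $e^{\eta s}-1\le\eta(s+\eta s^2)$, and it is enough to show that $h(s)-s\ge\eta s^2-4^{-L}$. Choose $\tau$ of the same sign as $s$, as follows.
\begin{itemize}
\item If $|s|\ge2$, take $|\tau|=1$. Then $h(s)-s\ge|s|/2\ge\eta s^2$.
\item If $2^{1-L}\le|s|<2$, take $|s|/4<|\tau|\le|s|/2$. Then $h(s)-s\ge s^2/8\ge\eta s^2$.
\item If $|s|<2^{1-L}$, take $\tau=0$ and note that $\eta s^2\le4^{-L}$.
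\end{itemize}
This proves the second claim.

Let $\tau<\tau'$ run over pairs of consecutive elements of $\mathcal T$. The corresponding lines meet at $s=\tau+\tau'\in[-3/2,3/2]$, and these points increase with $\tau$. Hence
\[
h(s)=-1+\sum(\tau'-\tau)(s-\tau-\tau')_+,\qquad\sum(\tau'-\tau)=2.
\]
Define
\[
\chi(s)=-1+\sum(\tau'-\tau)\big(M-\tau-\tau'-|s-M|\big)_+.
\]
Each positive part in $\chi$ agrees with the one in $h$ for $s\le M$, and is smaller by at most $2(s-M)$ for $s>M$. This gives \eqref{eq:chi}. Also, $s_{ij}(\zeta)-M$ has the form $y_i+y_j$, and $0<M-\tau-\tau'\le2M$. So the left side of \eqref{eq:unif} is at most $4M\delta=\e/8$. \qed
\end{proof}

\begin{lemma}\label{L:cost}
One iteration takes $(m/\e^2)^{1+o(1)}L^{O(1)}$ operations in expectation.
\end{lemma}
\begin{proof}
All iterates satisfy $\|\lambda\|_\infty\le R$. Therefore $|\ln Z(\lambda)|\le2R+mW$ and $x_\rho(\lambda)\ge e^{-4R-2mW}$ for every route. The same lower bound holds for all $t_e$ and $r_i$. So the right sides of \eqref{eq:Y} are integers of size $O(R)$.

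Introduce the variables $\theta,\theta'\in[-R,R]$ from \eqref{eq:ell}. Write the box constraints as bounds on differences with one more variable, which is fixed at zero. Let $y$ collect $\zeta,\pi,\theta,\theta'$ and this variable. By the formula for $h$ in the previous proof, the subproblem is, up to a constant,
\begin{equation}
\min_y\Big\{\theta-\theta'+\sum_k\mu_k(y_{v_k}-y_{u_k}-l_k)_+:\ y_v-y_u\le l_{uv}\ \text{for }(u,v)\in\mathcal E\Big\}.\label{eq:LP}
\end{equation}
Here $\mathcal E$ is a list of pairs of variables, $0\le\mu_k\le1$ and $|l_k|=O(R)$. The total number of terms and constraints is $m'=O(mTL)=O(mL^6/\e^2)$. Consistency of the constraints is checked by (F2).

The variables in the objective lie in $[-R,R]$. Round all $\mu_k$ and $l_k$ to multiples of a power of two of order $\e/(m'R)$, chosen so that the objective changes by at most $\e/16$ on the feasible set. It is enough to solve the rounded problem exactly.

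Problem \eqref{eq:LP} is the linear programming dual of a minimum-cost flow problem. One unit is sent from $\theta$ to $\theta'$. The $k$-th term gives an arc $(u_k,v_k)$ of capacity $\mu_k$ and cost $l_k$. Each constraint gives an arc $(u,v)$ of infinite capacity and cost $l_{uv}$. These last arcs form no negative cycle, so some optimal flow is at most $1+\sum_k\mu_k$ on every arc. We may thus replace the infinite capacities by $m'+2$ without changing the set of optimal potentials.

After scaling, all data are integers with $O(L)$ bits. We find an optimal flow by (F1). Optimal potentials $y$ are distances in its residual graph from an added root \cite[Chapter 9]{AMO}, and we find them by (F2). By Lemma~\ref{L:sample}, the remaining work is within the same bound. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{Th}.}
The operation count follows from Lemma~\ref{L:cost}, since $N=64L^3$ and $L=O(\ln(2m/\e)+\ln W)$.

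Fix $\lambda^\circ$ from Lemma~\ref{L:box}. Consider one iteration, conditionally on $\lambda=\lambda^k$, and put $s^\circ_{ij}=s_{ij}(\lambda^\circ)$. By \eqref{eq:Zs},
\begin{equation}
\sum_{i,j}X_{ij}e^{s^\circ_{ij}}=1.\label{eq:one}
\end{equation}
Since $\E\hat X=X$, Markov's inequality gives
\begin{equation}
\sum_{i,j}\hat X_{ij}e^{s^\circ_{ij}}\le e^L\label{eq:markov}
\end{equation}
with probability at least $1-e^{-L}$. The probability that one of \eqref{eq:forest}, \eqref{eq:sample}, \eqref{eq:markov} fails in some iteration is at most $7NLn^2e^{-L}\le(2m)^{-10}$. Assume from now on that none of them fails.

First we show that $\lambda^\circ\in Y$. By \eqref{eq:one}, \eqref{eq:Xg} and the lower bound in \eqref{eq:forest},
\[
s^\circ_{ij}\le\ln(1/X_{ij})\le\ln(1/r_i)+d_H(i,j)
\]
for all connected pairs. For the other pairs $d_H(i,j)=\infty$. Hence \eqref{eq:Y} holds for $\zeta=\lambda^\circ$ with
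\[
\pi_v=\min_{i\in I}\{\lambda^\circ_i-\lambda_i-\ln r_i+d_H(i,v)\}.
\]

Next we bound $\psi(\lambda^\circ)$. Use \eqref{eq:chi} with $(s-M)_+\le e^{s-M}$, and then \eqref{eq:markov} and \eqref{eq:unif}:
\[
\sum_{i,j}\hat X_{ij}h(s^\circ_{ij})\le\sum_{i,j}X_{ij}\chi(s^\circ_{ij})+\frac\e8+4e^{L-M}.
\]
The sum on the right is nonpositive, by $\chi(s)\le h(s)\le e^s-1$ and \eqref{eq:one}. Also $\ell(\lambda^\circ)=\vp(\lambda^\circ)\le\vp^*+\e/4$. Therefore $\zeta=\zeta^k$ satisfies
\begin{equation}
\psi(\zeta)\le\psi(\lambda^\circ)+\frac\e8\le\vp^*+\frac\e2+4e^{L-M}.\label{eq:upper}
\end{equation}

Now we estimate the effect of the step. Write $s_{ij}=s_{ij}(\zeta)$. Sum \eqref{eq:Y} along a shortest path from $i$ to $j$ and use the upper bound in \eqref{eq:forest}. This gives
\[
s_{ij}\le d_H(i,j)+\ln(1/r_i)+2\le4L\big(1+\ln(1/X_{ij})\big),
\]
that is, $X_{ij}\le e^{1-s_{ij}/(4L)}$. Since $\eta\le1/(8L)$, every pair with $s_{ij}>M$ satisfies
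\[
X_{ij}e^{\eta s_{ij}}\le e^{1-M/(8L)}=e^{1-L}.
\]
For these pairs we use $e^{\eta s}-1\le\eta\chi(s)+e^{\eta s}$. For the other pairs $h=\chi$, and Lemma~\ref{L:h} gives $e^{\eta s}-1\le\eta(\chi(s)+4^{-L})$. Summing, and then applying \eqref{eq:unif} and $\chi\le h$, we get
\begin{equation}
\sum_{i,j}X_{ij}(e^{\eta s_{ij}}-1)\le\eta\Big(\sum_{i,j}\hat X_{ij}h(s_{ij})+\frac\e8+4^{-L}\Big)+n^2e^{1-L}.\label{eq:step}
\end{equation}

By the definition of $s_{ij}$,
\[
Z(\lambda^{k+1})=Z(\lambda^k)^{1-\eta}\sum_{i,j}X_{ij}e^{\eta s_{ij}}.
\]
Convexity of $\ell$ and the inequality $\ln t\le t-1$ now yield
\[
\vp(\lambda^{k+1})\le(1-\eta)\vp(\lambda^k)+\eta\,\ell(\zeta)+\sum_{i,j}X_{ij}(e^{\eta s_{ij}}-1).
\]
The choice of $L$ ensures that $4e^{L-M}+4^{-L}+n^2e^{1-L}/\eta\le\e/8$. Substituting \eqref{eq:step} and \eqref{eq:upper}, we obtain
\[
\vp(\lambda^{k+1})-\vp^*\le(1-\eta)\big(\vp(\lambda^k)-\vp^*\big)+\tfrac34\eta\e.
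\]
We have $\vp(0)=\ln Z(0)\le mW$ and $\vp^*=-Opt/\gamma\ge-mW$. Hence
\[
\vp(\lambda^N)-\vp^*\le2mWe^{-L}+\tfrac34\e\le\e.
\]
The remaining statements follow from $\vp^*=-Opt/\gamma$, from \eqref{eq:KL}, from Pinsker's inequality, and from the feasibility of $x^*$. \qed

\section{Comparison with Balancing and the Fast Gradient Method}\label{S:3}
We report no numerical experiments, since (F1) is an asymptotic result and our constants are large. Instead we show that the two main methods compared in \cite{CDG} have no guarantee like Theorem~\ref{Th}, even when a dual solution exists.

Take sources $1,\dots,p$ and sinks $1',\dots,p'$. Add arcs $(i,i')$ for $i\le p$ and $(i,(i+1)')$ for $i<p$, all of cost zero, so that $m=2p-1$. Let $t=1/(4p-1)$. Let $x^*$ equal $3t$ on arcs of the first kind and $t$ on arcs of the second kind, and let $a,b$ be its marginals. The underlying graph is a path, so $x^*$ is the only feasible point. It is positive, so the dual problem has a solution.

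\begin{proposition}
On this instance, start the balancing method or Algorithm~1 of \cite{CDG} from zero multipliers, with the constraints written as equalities. After $k$ iterations, every convex combination $\hat x$ of the points $x(\lambda)$ generated so far satisfies
\[
\|\hat x-x^*\|_1\ge\frac12-\frac{4k+1}{2p}.
\]
\end{proposition}
\begin{proof}
Call $\lambda$ \emph{$l$-regular} if it is constant on the sources with indices in $[l+1,p-l]$, and constant on the sinks with these indices. Apart from the common factor $Z(\lambda)$, the marginal at a vertex depends only on the multipliers at that vertex and at its neighbors. So if $\lambda$ is $l$-regular, then the dual gradient at $\lambda$ is $(l+1)$-regular, and so is the result of a balancing half-step. The FGM forms linear combinations of gradients. Hence in both methods all multipliers of the first $k$ iterations are $2k$-regular.

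It follows that $\hat x$ takes equal values on the two arcs leaving $i$ whenever $2k+1\le i\le p-2k-1$. Each such source contributes at least $2t\ge1/(2p)$ to $\|\hat x-x^*\|_1$. \qed
\end{proof}

To come within distance $1/4$ of the solution, both methods thus need $\Omega(m)$ iterations, each of cost $\Theta(m)$. For bounded $W$, Algorithm~\ref{alg} reaches this distance with high probability in $m^{1+o(1)}$ expected operations on every feasible instance.

\section*{Conclusion}
We have shown that entropic transport and partial transport through an acyclic network can be solved to any fixed relative entropy in almost-linear time. The ratio of the costs to the regularization parameter enters only polylogarithmically, and no bound on the dual solution is required. We do not know whether the factor $\e^{-2}$ can be replaced by a power of $\ln(1/\e)$, or whether an exactly feasible near-optimal flow can be found in the same time. Networks with cycles and constraints on inner arcs also remain open.

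\end{document}
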